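# How Much Empirical Diversity Does an Ensemble Need? A Sharp Triple-Logarithmic Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error of an ensemble is commonly bounded by the average error of its members minus their diversity. Interpolating members have no diversity on the training sample, and it has been argued that diversity on test data can take its place. We determine how far this is true. Consider realizable learning from $n$ examples with models of Littlestone dimension $d$, and allow an expected empirical diversity of $bd/n$. We prove that the minimax value of the decomposition is, up to constant factors, $\frac dn(\ln\frac nd)^{2^{-\Theta(b)}}$. The optimal rate $d/n$ therefore requires, and is attained with, empirical diversity of order $\frac dn\ln\ln\ln\frac nd$. The lower bound covers all algorithms, ensemble sizes and weights. It extends to higher-order bounds and to a network with two hidden units. The upper bound rests on a new information-theoretic diversity reward. With this reward, the majority vote is already optimal at empirical diversity $O(d/n)$, where the decomposition cannot certify it.

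## 1 Introduction

Ensembles often predict better than their members, and the usual explanation is that the members err in different places. Ortega, Cabañas and Masegosa (2021) give this explanation a common form for several losses:

$$L(\rho)\le\alpha\big(\mathbb E_\rho[L(\theta)]-\mathbb D(\rho)\big).\tag{1}$$

Here $\rho$ weights the models and $\mathbb D(\rho)$ is their diversity. For model averaging under the squared loss, (1) is an equality with $\alpha=1$. For the majority vote, it holds with $\alpha=4$.

These authors also point out a tension. Deep networks interpolate, so the empirical diversity of a deep ensemble is almost zero. Their answer, in Section 4.4 of their paper, is that (1) only needs diversity on unseen data, which different interpolating networks can have. This leaves open whether anything is lost by agreeing on the training sample, and how much disagreement would recover it.

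We answer both questions in the minimax sense. Our contributions are a lower bound on the right side of (1) for every algorithm with limited empirical diversity; an algorithm that matches it; a dichotomy stating that a closed Littlestone family needs either no empirical diversity or a triple-logarithmic amount; and a separation between majority votes and the bounds used to analyze them.

## 2 Related Work

### Diversity and Error Decompositions

The squared-loss case of (1) is due to Krogh and Vedelsby (1995). The majority-vote case rewrites the tandem-loss bound of Masegosa et al. (2020). Wood et al. (2023) and Theisen et al. (2023) give further relations between the error and the diversity of a given ensemble. We ask instead which pairs of error and empirical diversity a learning algorithm can achieve.

### Ensembles and Optimal Rates

A single model can be forced to lose a logarithmic factor over the optimal realizable rate. Bousquet et al. (2020), building on Daniely and Shalev-Shwartz (2014), trace this loss to configurations called hollow stars. Their lower bound is the closest predecessor of ours.

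Votes over subsamples remove the logarithm (Hanneke, 2016; Larsen, 2023), and three members suffice (Aden-Ali et al., 2024; Rawal and Zhivotovskiy, 2026). Høgsgaard et al. (2026) obtain a counterpart for medians in regression. These results do not give the optimal rate for averages or for the right side of (1). For three equally weighted members, that side is at least a third of the average individual error.

### Ensembles and Online Learning

For Littlestone classes, Hanneke et al. (2021) construct votes with $O(d)$ online mistakes, and Chase and Mehalel (2026) construct randomized proper predictors with $O(d\log T)$ mistakes in $T$ rounds. Ross and Bagnell (2011) relate finite Littlestone dimension to leave-one-out stability. These guarantees do not concern empirical diversity.

Our proofs borrow several ideas. Hiding a point of probability zero comes from the lower bounds above. Treating equally frequent points symmetrically is standard in distribution estimation (Orlitsky and Suresh, 2015). Building a regularizer as a supremum over martingales goes back to Pisier (1975) and Srebro et al. (2011). Coding a model by the times of its online mistakes is due to Ben-David et al. (2009), and deriving stability from curvature to Bousquet and Elisseeff (2002). To our knowledge, the multiscale hard distribution, the reward and the resulting trade-off are new.

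## 3 Preliminaries

Let $\{h_\theta:\theta\in\Theta\}$ be a family of predictors from $\mathcal X$ to $\mathcal Y$. For $z=(x,y)$, write $e_\theta(z)=\mathbb 1[h_\theta(x)\ne y]$. The sample $S$ consists of $n$ independent draws from a distribution $\nu$. The expected and empirical means of $e_\theta$ are $L(\theta)$ and $\hat L(\theta,S)$. We call $\nu$ *realizable* if $L(\theta^\star)=0$ for some $\theta^\star$.

An *ensemble* is a finitely supported distribution $\rho$ on $\Theta$. With $w_\rho(z)=\mathbb E_\rho[e_\theta(z)]$, the diversity of Ortega et al. and its empirical version are

$$\mathbb D(\rho)=\mathbb E_\nu[w_\rho(1-w_\rho)],\qquad \hat{\mathbb D}(\rho,S)=\frac1n\sum_{z\in S}w_\rho(z)(1-w_\rho(z)).$$

For $q\ge2$, put $B_q(\rho)=\mathbb E_\nu[w_\rho^q]$. Then

$$B_2(\rho)=\mathbb E_\rho[L(\theta)]-\mathbb D(\rho).$$

*Model averaging.* For binary families, where $\mathcal Y=\{0,1\}$, the quantity $B_2(\rho)$ is exactly the squared error of $\mathbb E_\rho[h_\theta]$. The squared-loss diversity also equals $\mathbb D(\rho)$.

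*Majority vote.* The vote can err only where $w_\rho\ge1/2$. Its error therefore satisfies $L_{0/1}(\rho)\le2^qB_q(\rho)$, and $q=2$ gives (1).

The *dimension* of a family is the Littlestone dimension of $\{e_\theta\}$. It is the least $d$ such that some deterministic online rule makes at most $d$ mistakes on every sequence labeled by some $e_\theta$ (Littlestone, 1988). It is at least the VC dimension of $\{e_\theta\}$, and for binary families it is the usual Littlestone dimension. For the finite families of Ortega et al., it is at most $\log_2|\Theta|$. In upper bounds, we take $\Theta$ finite or $\mathcal X\times\mathcal Y$ countable to avoid measurability questions.

Throughout, $d\ge1$, the ratio $n/d$ exceeds a sufficiently large absolute constant, and

$$\Lambda=\ln(n/d),\qquad\kappa=\lceil\log_2\ln\Lambda\rceil.$$

The letters $c$ and $C$ denote positive absolute constants. A possibly randomized algorithm $S\mapsto\rho_S$ has *budget* $b$ if

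$$\mathbb E\,\hat{\mathbb D}(\rho_S,S)\le bd/n\quad\text{for every realizable }\nu.\tag{2}$$

## 4 Empirical Diversity and Generalization

### 4.1 The Best Error for a Given Diversity Budget

Define

$$\mathcal R(n,d,b)=\sup_{\Theta}\ \inf_{\text{algorithms of budget }b}\ \sup_{\nu\text{ realizable}}\mathbb E\,B_2(\rho_S),$$

where the first supremum is over binary families of dimension at most $d$.

**Theorem 1.** *For every $b\ge0$,*

$$c\,\frac dn\,\Lambda^{4^{-\lfloor16b\rfloor}}\ \le\ \mathcal R(n,d,b)\ \le\ C\,\frac dn\,\Lambda^{2^{-\lfloor b/136\rfloor}}.$$

*In particular, for every sufficiently large constant $A$, the budget needed for $\mathcal R(n,d,b)\le Ad/n$ is $\Theta(\ln\ln\ln(n/d))$ as $n/d\to\infty$.*

At $b=0$ the rate is $d\Lambda/n$, which any single interpolating model attains. Thus, in the worst case, diversity confined to unseen data improves (1) by at most a constant factor. Beyond that point, each constant increment of the budget takes a square root of the logarithmic factor. Theorem 1 follows from the next two subsections, as shown in Appendix C.

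### 4.2 Why Is Empirical Diversity Necessary?

Call distinct labeled points $z_1,\dots,z_N$ a *$d$-fold hollow star* if

1. every model errs on at least $d$ of them, and
2. for every choice of $d$ of them, some model is correct on all the others.

For $d=1$ these are the hollow stars of Bousquet et al. (2020), that is, the finite minimal unrealizable sets.

**Theorem 2 (Lower bound).** *Suppose a binary family has a $d$-fold hollow star of size $N\in[\sqrt{nd},4\sqrt{nd}]$. For every $q\ge2$ and every algorithm satisfying (2), there is a realizable $\nu$ with*

$$\mathbb E\,B_q(\rho_S)\ge2^{-19q}\,\frac dn\,\Lambda^{(2q)^{-\lfloor16b\rfloor}}.$$

The proof is in Appendix A, and its idea is as follows. An ensemble must place $d$ units of error on the star. Spreading them over points seen $j$ times costs about $j$ units of budget. Among those points we hide a few of probability $\lambda_j/n$, heavy enough to spoil even a uniform spread.

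These heavy points make the set of points seen $j+1$ times more crowded, so $\lambda_{j+1}$ has to be a power of $\lambda_j$. We can continue until $\lambda_j$ reaches order $\Lambda$, which takes about $\ln\ln\Lambda$ steps.

Theorem 2 assumes no bound on the dimension, and it applies to a very small network.

**Corollary 3.** *Consider the networks on $\mathbb R^2$ given by*

$$h(x)=\mathbb 1\big[\mathrm{ReLU}(u_1\cdot x+\beta_1)+\mathrm{ReLU}(u_2\cdot x+\beta_2)>0\big],$$

*with all six parameters free. If an algorithm averages such networks and has worst-case expected squared error $O(1/n)$, then its worst-case expected empirical diversity is $\Omega(\ln\ln\ln n/n)$.*

### 4.3 How Should Diversity Be Rewarded?

Our reward measures how much can be learned about the errors of a random member when its identity is revealed gradually. Let $H$ be the binary entropy in nats, and set

$$I_t(u,v)=H(tu+(1-t)v)-tH(u)-(1-t)H(v).$$

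A *splitting tree* for $\rho$ is a finite binary tree whose nodes $\sigma$ carry ensembles $\rho_\sigma$, with $\rho$ at the root. Each internal node has children $\sigma',\sigma''$, a point $z_\sigma\in\mathcal X\times\mathcal Y$ and a number $t_\sigma\in(0,1)$, such that

$$\rho_\sigma=t_\sigma\rho_{\sigma'}+(1-t_\sigma)\rho_{\sigma''}.$$

Descend from the root, moving to $\sigma'$ with probability $t_\sigma$, and let $P(\sigma)$ be the probability of visiting $\sigma$. Put $I_\sigma=I_{t_\sigma}(w_{\rho_{\sigma'}}(z_\sigma),w_{\rho_{\sigma''}}(z_\sigma))$. For $\varepsilon>0$, define

$$\Psi_\varepsilon(\rho)=\sup_{\text{splitting trees}}\ \sum_{\sigma\text{ internal}}P(\sigma)\,(I_\sigma-\varepsilon)_+.$$

**Lemma 4.** *For a family of dimension at most $d$:*

*i) For all ensembles $\rho,\rho'$, all $z$ and all $t\in(0,1)$,*

$$\Psi_\varepsilon(t\rho'+(1-t)\rho)\ge t\Psi_\varepsilon(\rho')+(1-t)\Psi_\varepsilon(\rho)+\big(I_t(w_{\rho'}(z),w_\rho(z))-\varepsilon\big)_+.$$

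*ii) $0\le\Psi_\varepsilon\le d\ln(1+1/\varepsilon)$.*

So $\Psi_\varepsilon$ has entropy-like curvature at every point $z$, while its range does not depend on $|\Theta|$. We combine these rewards over doubly exponential scales. Set

$$a_k=e^{1-2^k},\qquad t_k=\frac{a_k^{1/3}}{16},\qquad\varepsilon_k=\frac{t_ka_{k+1}}2,\qquad\Phi_k=3\cdot2^{-k}\,\Psi_{\varepsilon_k}.$$

For an integer $1\le s\le\kappa$, let $c_k=3\cdot\mathbb 1[k\ge\kappa-s]+3s\sqrt{a_k}$. The learning objective is

$$F_S(\rho)=\sum_{z\in S}\Big(w_\rho(z)+s\,w_\rho(z)^{3/2}\Big)-\sum_{k=0}^{\kappa-1}c_k\Phi_k(\rho).\tag{3}$$

For each function $F_S$, fix one ensemble $\rho_S$ whose value is within $\eta=\varepsilon_{\kappa-1}/4$ of the infimum.

**Theorem 5 (Upper bound).** *Take any label set, any family of dimension at most $d$ and any realizable $\nu$. Almost surely,*

$$\hat{\mathbb D}(\rho_S,S)\le\mathbb E_{\rho_S}[\hat L(\theta,S)]\le136\,sd/n.$$

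*Moreover,*

$$\mathbb E\,B_2(\rho_S)\le C\,\frac dn\,\Lambda^{2^{-s}},\qquad\mathbb E\,L_{0/1}(\rho_S)\le C\,\frac dn.$$

*The bounds on $\hat{\mathbb D}$ and $B_2$ also hold, in expectation, for the uniform ensemble of $\lceil\Lambda\rceil$ independent draws from $\rho_S$.*

Appendix B proves both results. Theorem 5 also covers regression with $\mathcal Y\subseteq[0,1]$. There the squared error of the average is at most $B_2$, and the empirical squared-loss diversity is at most $\mathbb E_\rho[\hat L(\theta,S)]$.

### 4.4 Which Families and Combination Rules Pay This Price?

The triple logarithm is not special to one example. Following Bousquet et al. (2020), call a family *closed* if every unrealizable set of labeled points has a finite unrealizable subset.

**Corollary 6.** *Fix a closed binary family of finite dimension on a countable domain.*

*i) If its hollow stars have bounded size, an algorithm returning a single model has worst-case expected squared error $O(1/n)$.*

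*ii) Otherwise, model averaging attains this rate with empirical diversity $O(\ln\ln\ln n/n)$. Every averaging algorithm attaining it has worst-case expected empirical diversity at least $c\ln\ln\ln n/n$ for infinitely many $n$.*

Majority votes avoid the price, but the bounds on their error do not.

**Corollary 7.** *For every $q\ge2$ there is $\gamma_q>0$ with the following property. For all $n$ and $d$ as in Section 3, there are a finite binary family of dimension at most $d$, an algorithm of budget $136$ and a realizable $\nu$ such that*

$$\mathbb E\,L_{0/1}(\rho_S)\le C\frac dn\qquad\text{and}\qquad\mathbb E\,B_q(\rho_S)\ge2^{-19q}\frac dn\Lambda^{\gamma_q}.$$

*On this family, every other algorithm of the same budget also satisfies the second inequality for some realizable $\nu$.*

Ortega et al. suggest that the constant $\alpha=4$ might be lowered. At this budget, neither a smaller constant nor a higher fixed order $q$ makes the bound track the rate of the vote.

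## 5 Discussion and Limitations

Agreement on the training sample costs an averaging ensemble a factor $\ln(n/d)$ in the worst case. The average member must be allowed order $d\ln\ln\ln(n/d)$ training errors to remove this factor, and that many suffice.

These are statements about expected error and asymptotic rates. The constants are not optimized, and we make no claim about practical sample sizes. We do not give an efficient method for minimizing (3). The upper bound needs realizability and finite Littlestone dimension, so it does not cover the real-weight networks of Corollary 3. We do not treat the cross-entropy loss.

## Appendix A: Why Is Empirical Diversity Necessary?

### A.1 Proof of Theorem 2

Let $J=\lfloor16b\rfloor$, $r=2q$ and $K=(\Lambda/4)^{r^{-J}}$. Since $K\ge\Lambda^{r^{-J}}/4$ and $q\ge2$, it suffices to find a random realizable $\nu$ for which

$$\mathbb E\,B_q(\rho_S)\ge2^{-17q-2}Kd/n.\tag{4}$$

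**Step 1: small $K$.** Suppose $K<2^{16q}$. The definition of a star shows that every $d$-subset is the exact error set on the star of some model. Since $N\ge2d+2$, the inputs $x_i$ are distinct, and every labeling of $x_1,\dots,x_d$ is realized by a model that is correct on $z_N$.

Give each of $x_1,\dots,x_d$ probability $1/(2n)$ and an independent uniform label. Put the remaining probability on $z_N$. Each of these $d$ inputs is unseen with probability at least $1/2$. In that case its label is still uniform, and the conditional mean of $w_{\rho_S}^q$ there is at least $2^{-q}$ by convexity. Hence $\mathbb E B_q\ge2^{-q-2}d/n$, which implies (4).

From now on assume $K\ge2^{16q}$.

**Step 2: the distribution.** Put $\lambda_{-1}=1$ and $\lambda_j=K^{r^j}$ for $0\le j\le J$. Then $\lambda_J=\Lambda/4$ and $\lambda_j\ge2^{4^j}\ge4j$. In particular, $J\le2^J\le\Lambda$. Let $\pi_j(\lambda)=e^{-\lambda}\lambda^j/j!$. Form a probability vector of length $N$ consisting of:

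- $d$ zeros;
- for each $0\le j\le J$, a *block* of $N_j=\lceil2^{j+6}d/\pi_j(\lambda_j)\rceil$ entries equal to $\lambda_j/n$;
- *fillers* equal to $4\Lambda/n$ in all remaining places but one;
- one *sink* holding the remaining probability.

Since $\lambda_j\ge j$, we have $\pi_j(\lambda_j)\ge e^{-\Lambda/4}$. Thus $\sum_jN_j\le256\Lambda de^{\Lambda/4}$, whereas $N\ge de^{\Lambda/2}$. The total probability outside the sink is $\delta\le4\Lambda N/n\le16\Lambda e^{-\Lambda/2}$. For large $n/d$, the vector therefore exists and $\delta\le1/12$.

Assign its entries to $z_1,\dots,z_N$ by a uniformly random permutation, and call the result $\nu=(p_1,\dots,p_N)$. The $d$ zeros make $\nu$ realizable. Every positive $p_i$ is at least $K/n$.

**Step 3: the counts.** Let $n_i$ be the number of occurrences of $z_i$ in $S$, and put

$$M_j=|\{i:n_i=j\}|,\qquad P_j=\sum_{i:n_i=j}p_i.$$

We claim that, with probability at least $1/2$,

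$$P_j\ge d\lambda_j/n\quad\text{and}\quad M_j\le2^{2j+13}d\lambda_{j-1}\qquad\text{for all }0\le j\le J.\tag{5}$$

By Markov's inequality, the sink occurs more than $n/2>J$ times, except with probability $2\delta$. The laws $\mathrm{Bin}(n,\delta)$ and $\mathrm{Poi}(n\delta)$ are within total variation $\delta$ (Barbour and Hall, 1984). Conditioning on their total, the other counts are therefore within total variation $\delta$ of independent $\mathrm{Poi}(np_i)$ variables. It suffices to prove (5) with probability $3/4$ for these Poisson counts, ignoring the sink.

The number of points in block $j$ with count $j$ is binomial, with mean $\mu_j\in[2^{j+6}d,2^{j+7}d]$. By Chebyshev's inequality, it is below $d$ with probability at most $4/\mu_j\le2^{-j-4}$. This handles $P_j$.

For $M_j$, block $i$ contributes $\mu_i\lambda_i^{j-i}\,i!/j!$ in expectation. We bound the contributions as follows.

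- For $i<j$, we have $j-i\le r^{j-1-i}$, so $\lambda_i^{j-i}\le\lambda_{j-1}$. The blocks $i\le j$ thus contribute at most $2^{j+8}d\lambda_{j-1}$ in total.
- Each block $i>j$ contributes at most $\mu_i(i/\lambda_i)^{i-j}\le2^{i+7}d\,4^{j-i}$. These terms sum to at most $2^{j+7}d$.
- The zeros contribute at most $d$.
- A filler has count at most $J$ with probability at most $e^{J-4\Lambda(1-1/e)}\le e^{-\Lambda}$. The fillers contribute at most $Ne^{-\Lambda}\le d$.

Hence $\mathbb EM_j\le2^{j+9}d\lambda_{j-1}$, and the bound on $M_j$ in (5) fails with probability at most $2^{-j-4}$. All the failure probabilities sum to at most $1/4$, which proves the claim.

**Step 4: symmetry.** Let $\mathcal G$ be the $\sigma$-field generated by $S$, the randomness of the algorithm and $P_0,\dots,P_J$. Given $S$, the posterior weight of a rearrangement $p$ is proportional to $\prod_ip_i^{n_i}$. Exchanging two coordinates with equal counts preserves this weight and every $P_j$. Therefore

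$$\mathbb E[p_i\mid\mathcal G]=P_j/M_j\qquad\text{whenever }n_i=j\le J.\tag{6}$$

**Step 5: locating the errors.** Since $J+1>16b$, condition (2) and Markov's inequality give

$$n\,\hat{\mathbb D}(\rho_S,S)\le(J+1)d/4\tag{7}$$

with probability at least $3/4$. Thus (5) and (7) hold together on a $\mathcal G$-measurable event of probability at least $1/4$. We work on this event.

Write $w_i=w_{\rho_S}(z_i)$. Every model errs on at least $d$ points of the star, so $\sum_iw_i\ge d$. Since $n\hat{\mathbb D}=\sum_in_iw_i(1-w_i)$, the indices with $n_i>J$ and $w_i\le1/2$ contribute at most $d/2$ to $\sum_iw_i$. One of two cases follows.

*Case 1: the indices with $n_i>J$ and $w_i>1/2$ contribute at least $d/4$.* These points were observed, so each has $p_i\ge K/n$. Then

$$B_q(\rho_S)\ge\frac Kn\,2^{1-q}\,\frac d4.$$

*Case 2: the indices with $n_i\le J$ contribute at least $d/4$.* Then $m_j=\sum_{i:n_i=j}w_i$ is at least $2^{-j-3}d$ for some $j\le J$. By (6), Jensen's inequality and (5),

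$$\mathbb E[B_q(\rho_S)\mid\mathcal G]\ge P_j\Big(\frac{m_j}{M_j}\Big)^q\ge\frac dn\,\frac{\lambda_j}{\lambda_{j-1}^q}\,2^{-(3j+16)q}.$$

The ratio $\lambda_j/\lambda_{j-1}^q$ equals $K$ for $j=0$, and equals $K^{qr^{j-1}}\ge K^{j+1}$ for $j\ge1$. The right side is therefore at least

$$\frac dn\,(2^{-16q}K)^{j+1}\ge2^{-16q}\,\frac{Kd}n.$$

In both cases the conditional expectation is at least $2^{-16q}Kd/n$. Multiplying by the probability $1/4$ proves (4). ∎

### A.2 Proof of Corollary 3

The positive region of such a network is a union of two open half-planes, each possibly empty or the whole plane. Let $m=2k+1$ be the least odd integer with $m\ge\sqrt n$. Take a regular $m$-gon inscribed in the unit circle. Label its vertices $1$ and the midpoints of its $m$ longest diagonals $0$.

This set is unrealizable. One half-plane would contain $k+1$ consecutive vertices, hence both ends of a longest diagonal, and hence its midpoint.

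Deleting any vertex makes the set realizable. The other vertices form two runs of length $k$. The chord joining the ends of a run has distance $\cos(\pi(k-1)/m)$ from the origin, while all the midpoints have the smaller norm $\cos(\pi k/m)$. Each run can thus be covered by a half-plane containing no midpoint.

A minimal unrealizable subset therefore contains every vertex. It is a hollow star of size between $m$ and $2m\le4\sqrt n$. Apply Theorem 2 with $d=1$ and $q=2$. Error at most $A/n$ implies $4^{-\lfloor16b\rfloor}\ln\ln n\le\ln(2^{38}A)$, and so $b=\Omega(\ln\ln\ln n)$. ∎

## Appendix B: How Should Diversity Be Rewarded?

### B.1 Proof of Lemma 4

For (i), join splitting trees for $\rho'$ and $\rho$ under a new root carrying $z$ and $t$, and take suprema. In particular, $\Psi_\varepsilon$ is concave.

For (ii), nonnegativity is immediate. Fix a tree, let $U$ be the leaf reached by the random descent, and draw $\theta\sim\rho_U$. Given a visit to $\sigma$, the law of $\theta$ is $\rho_\sigma$. Hence $I_\sigma$ is the mutual information between $e_\theta(z_\sigma)$ and the step taken at $\sigma$, conditional on that visit.

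Call $\sigma$ *active* if $I_\sigma>\varepsilon$, and let $T$ be the number of active nodes visited. Present their points in order, labeled by $e_\theta$, to an online rule with mistake bound $d$. Let $Q\subseteq\{1,\dots,T\}$ be its set of mistake times.

Given a visit to an active node $\sigma$, the points presented up to and including $z_\sigma$ are fixed. Their labels can be recovered from $Q$ by running the rule and flipping its prediction at the times in $Q$. So $e_\theta(z_\sigma)$ is a function of $Q$ on this event. Data processing and the chain rule give

$$\sum_{\sigma\text{ active}}P(\sigma)I_\sigma\le\sum_{\sigma\text{ internal}}P(\sigma)\,I(Q;\text{step at }\sigma\mid\text{visit to }\sigma)=I(Q;U)\le\mathrm{Ent}(Q),$$

where $\mathrm{Ent}$ is Shannon entropy.

Encode $Q$ by its successive gaps, starting from time zero, and pad with zeros to length $d$. This code is injective, and its entries sum to at most $T$. Gibbs' inequality against the product of $d$ geometric laws $g\mapsto(1-e^{-\varepsilon})e^{-\varepsilon g}$ gives

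$$\mathrm{Ent}(Q)\le d\ln\frac1{1-e^{-\varepsilon}}+\varepsilon\,\mathbb ET\le d\ln(1+1/\varepsilon)+\varepsilon\sum_{\sigma\text{ active}}P(\sigma).$$

Subtracting the last term proves (ii). ∎

### B.2 Proof of Theorem 5

We keep $s$ and $\kappa$ fixed, and use (3) for samples of size $n$ and $n+1$.

**Step 1: the training error.** We have $\ln(1/\varepsilon_k)=\ln32-\frac43+\frac73 2^k$ and $\varepsilon_k\le1/32$. Thus $\ln(1+1/\varepsilon_k)\le5\cdot2^k$, and Lemma 4 gives $0\le\Phi_k\le15d$. Also $\sum_k\sqrt{a_k}<2$, so $\sum_{k<\kappa}c_k\le9s$. The total reward in (3) therefore lies in $[0,135sd]$.

Comparing $\rho_S$ with the point mass at $\theta^\star$, we obtain for every realizable sample

$$\sum_{z\in S}w_{\rho_S}(z)\le136\,sd,\qquad\sum_{z\in S}w_{\rho_S}(z)^{3/2}\le136\,d.\tag{8}$$

The first inequality is the almost-sure claim of the theorem.

**Step 2: curvature at one scale.** We claim that

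$$u>a_{j+1}\ \text{ and }\ v\le t_ju\quad\Longrightarrow\quad3\cdot2^{-j}\big(I_{t_j}(u,v)-\varepsilon_j\big)\ge t_ju.\tag{9}$$

Write $t=t_j$ and $m=tu+(1-t)v\le2tu$. With $\mathrm{kl}$ the binary relative entropy,

$$I_t(u,v)=t\,\mathrm{kl}(u\|m)+(1-t)\,\mathrm{kl}(v\|m).$$

Since $\mathrm{kl}(u\|m)\ge u\ln(u/m)-u$ and $\varepsilon_j\le tu/2$,

$$I_t(u,v)-\varepsilon_j\ge tu\Big(\ln\frac1{2t}-\frac32\Big)=tu\Big(\frac{2^j}3+\ln8-\frac{11}6\Big)\ge\frac{2^j}3\,tu.$$

This proves (9).

**Step 3: stability.** Add a point $z$ to $S$ to form $S^+$. Put

$$\rho'=\rho_S,\qquad\rho=\rho_{S^+},\qquad u=w_{\rho'}(z),\qquad v=w_\rho(z).$$

Approximate optimality of $\rho'$ for $F_S$ gives

$$F_{S^+}(\rho')-F_{S^+}(\rho)\le\eta+u+su^{3/2}.$$

Suppose some $j<\kappa$ satisfies the hypotheses of (9). The data term of (3) is convex and every $\Phi_k$ is concave. Using Lemma 4(i) and (9) for $\Phi_j$, we get

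$$F_{S^+}(\rho)-\eta\le F_{S^+}\big(t_j\rho'+(1-t_j)\rho\big)\le F_{S^+}(\rho)+t_j\big(\eta+u+su^{3/2}\big)-c_jt_ju.$$

Since $t_ju\ge t_{\kappa-1}a_\kappa=8\eta$, this implies

$$c_j\le\tfrac54+s\sqrt u.\tag{10}$$

We draw two consequences.

First, let $u>a_\kappa$. Choose $k<\kappa$ with $a_{k+1}<u\le a_k$, and set $k'=\max\{k,\kappa-s\}$. If $v\le t_{k'}u$, then (10) holds for both $k$ and $k'$, so $c_k+c_{k'}\le\frac52+2s\sqrt u$. This is impossible, because $c_{k'}\ge3$ and $c_k\ge3s\sqrt u$. Hence $v>t_{k'}u$.

Now $a_{k'}\ge a_ka_{\kappa-s}\ge u\,a_{\kappa-s}$, so $v>u^{4/3}a_{\kappa-s}^{1/3}/16$. Also $2^\kappa\le2\ln\Lambda$ gives $a_{\kappa-s}^{-1/2}\le\Lambda^{2^{-s}}$. Therefore $u^2\le64\Lambda^{2^{-s}}v^{3/2}$ whenever $u>a_\kappa$. Since $a_\kappa\le e/\Lambda$, for every value of $u$ we have

$$u^2\le64\,\Lambda^{2^{-s}}v^{3/2}+\frac e\Lambda\,u.\tag{11}$$

Second, let $u\ge1/2$, so that $u>a_1$. Since $c_0\ge3s>\frac54+s$, inequality (10) fails for $j=0$. Hence $v>t_0u\ge1/32$, and

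$$\mathbb 1[u\ge1/2]\le32^{3/2}\,v^{3/2}.\tag{12}$$

**Step 4: expectations.** Draw $z\sim\nu$ independently of $S$. The algorithm ignores the order of its sample. Exchangeability and (8), applied to $S^+$, give

$$\mathbb E[v^{3/2}]\le136\,d/(n+1).\tag{13}$$

Together with (12), this proves the bound for the majority vote.

To control $\mathbb E[u]$, we use the relative deviation inequality (Anthony and Shawe-Taylor, 1993). For a class of VC dimension at most $d$,

$$\mathbb P\Big(\exists\theta:\ L(\theta)-\hat L(\theta,S)>\tau\sqrt{L(\theta)}\Big)\le4\,(2en/d)^d\,e^{-n\tau^2/4}.$$

Outside this event, $L(\theta)\le2\hat L(\theta,S)+\tau^2$ for all $\theta$. Integrating the tail gives

$$\mathbb E\sup_\theta\big(L(\theta)-2\hat L(\theta,S)\big)\le Cd\Lambda/n.\tag{14}$$

By (8), (14) and $s\le\kappa\le\Lambda$,

$$\mathbb E[u]=\mathbb E\,\mathbb E_{\rho_S}[L(\theta)]\le Cd\Lambda/n.$$

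Since $\mathbb EB_2(\rho_S)=\mathbb E[u^2]$, inequalities (11) and (13) now give the bound on $B_2$.

**Step 5: uniform ensembles.** Let $\tilde\rho$ be uniform on $m=\lceil\Lambda\rceil$ independent draws from $\rho_S$. Given $S$, the mean of $\hat{\mathbb D}(\tilde\rho,S)$ is $(1-1/m)\hat{\mathbb D}(\rho_S,S)$. The mean of $B_2(\tilde\rho)$ is $B_2(\rho_S)+\mathbb D(\rho_S)/m$. The extra term has expectation at most $\mathbb E[u]/m\le Cd/n$. ∎

## Appendix C: The Trade-off and Its Consequences

### C.1 Proof of Theorem 1

For the lower bound, take the indicators of all $d$-element subsets of $\{1,\dots,N\}$, with $N=\lceil\sqrt{nd}\rceil$. This family has dimension at most $d$: predicting $0$ except on inputs already seen with label $1$ makes at most $d$ mistakes. The points $(i,0)$ form a $d$-fold hollow star. Theorem 2 with $q=2$ applies.

For the upper bound, suppose first that $b<136$. Return any single consistent model. It has zero diversity, and (14) bounds its error by $Cd\Lambda/n$. If $b\ge136$, apply Theorem 5 with $s=\min\{\lfloor b/136\rfloor,\kappa\}$, noting that $\Lambda^{2^{-\kappa}}\le e$.

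Finally, $\mathcal R\le Ad/n$ forces $4^{\lfloor16b\rfloor}\ge\ln\Lambda/\ln(A/c)$, while $b=136\kappa$ suffices for $A\ge eC$. Both thresholds have order $\ln\ln\Lambda$. ∎

### C.2 Proof of Corollary 6

Consider a closed family of VC dimension $d$ whose largest hollow star has size $k$. Bousquet et al. (2020, Sections 2 and 3) give a single proper algorithm that, for all $\epsilon$ and $\xi$, reaches error $\epsilon$ with probability $1-\xi$ from $O\big(k^2(d\ln(ek)+\ln(e/\xi))/\epsilon\big)$ examples. Integrating over $\xi$ proves (i).

In (ii), the upper bound is Theorem 5 with $s=\kappa$. For the lower bound, take hollow stars of arbitrarily large size $N$ and set $n=N^2$. Apply Theorem 2 with $d=1$ and $q=2$, and conclude as in Appendix A.2. ∎

### C.3 Proof of Corollary 7

Use the family from Appendix C.1 and the algorithm of Theorem 5 with $s=1$. It has budget $136$, and its vote has expected error at most $Cd/n$ for every realizable $\nu$. Theorem 2 gives the lower bound for this algorithm, and for every other of the same budget, with $\gamma_q=(2q)^{-16\cdot136}$. ∎
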